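# Bayes-Optimal Geometric Community Detection at Every Intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Geometric Hidden Community Model, labels are inferred from edge weights between nearby points of a Poisson process. Known guarantees place the onset of exact recovery at a Chernoff–Hellinger threshold $\lambda_{\rm IT}$. They do not determine how often the best estimator fails, or how many labels it gets wrong. We determine both, with the leading constant, at every intensity $\lambda>0$ in dimension $d\ge2$. Let $\Lambda_n=K\sqrt{\lambda/\log n}\;n^{1-\lambda/\lambda_{\rm IT}}$, where $K$ is explicit. The smallest expected number of errors is asymptotic to $\Lambda_n$, and the smallest failure probability is asymptotic to $1-e^{-\Lambda_n}$. This identifies the critical window, where the optimal number of errors has a Poisson limit. One discretization-free algorithm attains all these limits in expected time $O(n\log n)$. Beyond identifiability we need one nondegeneracy condition, which holds whenever the edge laws are mutually absolutely continuous. The proof also shows that the greedy algorithm of Hoeneveld, Otto and Sala reaches the threshold without their witness-connectivity and initialization assumptions.

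## 1 Introduction

In a spatial network, a vertex interacts only with the vertices around it. The best one could hope for is to label each vertex as accurately as a *genie* who knows all the other labels. An algorithm has no such knowledge, and must carry its own estimates across the domain.

We study the cost of this handicap in the Geometric Hidden Community Model (GHCM) of Gaudio et al. (2025) and Gaudio & Jin (2026). Our starting point is the work of Hoeneveld, Otto & Sala (2026), cited below as HOS. Their Algorithm A grows a labeled set from a seed, always adding the vertex with the most worst-case Hellinger evidence. Their main theorem gives polynomial-time exact recovery for $\lambda>\lambda_{\rm IT}$ under three hypotheses: witness connectivity, separation at short distances, and bounded likelihood ratios. They ask whether the first can be removed.

**The issue: a threshold does not measure the error.** A threshold theorem gives failure probability $o(1)$ above $\lambda_{\rm IT}$. It gives no optimal rate there, and no guarantee at or below $\lambda_{\rm IT}$. The gap is visible at realistic sizes. At $n=10^4$, HOS observe exact recovery in 70% of trials at $0.8\lambda_{\rm IT}$, where it is asymptotically impossible.

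**Our approach: reproduce the genie, including its mistakes.** We show that greedy propagation passes around the regions where information is scarce. The islands it leaves behind are polynomially rarer than the genie's errors. The remaining doubtful vertices are almost all isolated from one another, so one more local step gives each of them the genie's label.

The paper makes three contributions.

- **Exact error asymptotics.** For every $\lambda>0$ we find the optimal failure probability and the optimal expected number of errors, each up to a factor $1+o(1)$ (Theorem 3). The critical window follows (Corollary 6).
- **An optimal linear-time algorithm.** A short extension of Algorithm A attains these limits in expected time proportional to the expected number of visible pairs. Likelihood ratios may be unbounded.
- **The greedy rule needs no witness connectivity.** For $d\ge2$ and bounded likelihood ratios, Algorithm A itself succeeds for all $\lambda>\lambda_{\rm IT}$ (Theorem 4). This answers the question of HOS.

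**Related work.** Abbe et al. (2021) and Gaudio et al. (2024) found the threshold of the two-community geometric block model. Gaudio et al. (2025) and Gaudio & Jin (2026) treated the GHCM under a distinctness condition. Gaudio & Guan (2025) removed that condition for two communities and distance-independent laws. Avrachenkov et al. (2026) allow kernels of unbounded range on the circle. These are first-order threshold results.

Without geometry, the comparison with a genie underlies the work of Abbe & Sandon (2015). Mossel et al. (2016) found the $\log\log n$ correction for the planted bisection, and Zhou & Li (2020) obtained Chernoff bounds that are sharp up to constant factors. Our Poisson limit parallels the connectivity theorem of Penrose (1997). We know of no earlier determination of the critical window or the leading error constant in the GHCM. Borrowed proof techniques are credited in Section 4.

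## 2 Model, algorithm and recovery guarantees

Put $L=\log n$. We measure lengths in units of $L^{1/d}$, so that the visibility radius is constant. Up to this rescaling, the model is that of Gaudio & Jin (2026) and HOS.

**Definition 1 (GHCM).** Fix $d\ge1$, $r>0$, a label set $Z$ of size $k\ge2$, and priors $\pi_a>0$. Fix laws $P_{ab}(y)=P_{ba}(y)$, $y\ge0$, with jointly measurable densities $p_{ab}(\cdot\,;y)$ relative to a $\sigma$-finite measure $\mu$. For $y>r$ they all equal one point mass.

The vertex set $V$ is a Poisson process of intensity $\lambda L$ on the cubical torus of volume $n/L$. The labels $\sigma^*(v)$ are drawn independently from the prior. Given these, the weights $X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|)$ are independent. The observation $G$ consists of the locations and weights.

We allow $\lambda=\lambda_n\to\lambda_\infty\in(0,\infty)$. The other parameters are fixed and known.

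Distinct vertices within distance $r$ are *neighbors*. Write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Let $\Omega$ be the group of *permissible* permutations, those $\omega$ with $\pi_{\omega(a)}=\pi_a$ and $P_{\omega(a)\omega(b)}(y)=P_{ab}(y)$ for all $a,b$ and a.e. $y$. With $d_H$ the Hamming distance, put
$$\operatorname{dist}(\sigma,\sigma')=\min_{\omega\in\Omega}d_H(\sigma,\omega\sigma'),\qquad \operatorname{err}(\tau)=\operatorname{dist}(\tau,\sigma^*).$$
An estimator $\tau$ achieves *exact recovery* if $\mathbb P(\operatorname{err}(\tau)=0)\to1$.

For a function $f$ on $\mathbb R^d\times Z$ write $\langle f\rangle=\sum_w\pi_w\int f(x,w)\,dx$. For $t\in(0,1)$ let
$$\phi^{ab}_t(x,w)=\int p_{aw}(\cdot\,;|x|)^t\,p_{bw}(\cdot\,;|x|)^{1-t}\,d\mu,\qquad \psi_{ab}(t)=\langle1-\phi^{ab}_t\rangle .$$
The function $\psi_{ab}$ is smooth and concave. Its supremum is $\nu_dr^dD_+(P_a\|P_b)$, where $D_+$ is the Chernoff–Hellinger divergence and $\nu_d$ is the volume of the unit ball. Define
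$$D=\min_{a\ne b}\sup_t\psi_{ab}(t),\qquad \lambda_{\rm IT}=\frac1D,\qquad I=\lambda_\infty D,\qquad W=\lambda_\infty\min_{a\ne b}\big\langle\mathbf 1\{\phi^{ab}_{1/2}<1\}\big\rangle .$$
Note that $W\ge I$. Throughout we assume $D>0$, which says that no two communities are statistically identical. A pair attaining the minimum in $D$ is called *hardest*.

**Definition 2 (Scores, margins and the genie).** For a possibly partial labeling $\sigma$, let
$$\ell_a(v,\sigma)=\sum_u\log p_{a\sigma(u)}(X_{uv};\|u-v\|),\qquad \mathcal I(v,\sigma)=\min_{a\ne b}\sum_u-\log\phi^{ab}_{1/2}(u-v,\sigma(u)),$$
where $u$ runs over the labeled neighbors of $v$. We call $\mathcal I$ the *score*. The *margin* is
$$\Gamma(v,\sigma)=\ell_{\sigma(v)}(v,\sigma)-\max_{a\ne\sigma(v)}\ell_a(v,\sigma).$$
The *genie label* $g(v)$ maximizes $\log\pi_a+\ell_a(v,\sigma^*)$ over $a$. Its ties are broken uniformly and independently.

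The first algorithm is that of HOS when $\gamma=1$. Smaller values of $\gamma$ only thin the seed.

> **Algorithm A** (center $o$, thinning probability $\gamma\in(0,1]$)
>
> **Phase I (Initialization).** Form $V_0$ by keeping each vertex of $o+[-r,r]^d$ independently with probability $\gamma$. Let $\hat\sigma$ be a maximum a posteriori (MAP) labeling of $V_0$, given the weights inside $V_0$.
>
> **Phase II (Propagation).** While some unlabeled vertex has a labeled neighbor, select such a vertex $v$ with the largest $\mathcal I(v,\hat\sigma)$, breaking ties by location. Give it a label maximizing $\ell_a(v,\hat\sigma)$.
>
> **Phase III (Refinement).** For every $v$, output a label $\tilde\sigma(v)$ maximizing $\ell_a(v,\hat\sigma)$.

Let $\bar P(y)=k^{-2}\sum_{a,b}P_{ab}(y)$, with density $\bar p$, and let $P^\theta_{ab}=(1-\theta)P_{ab}+\theta\bar P$. A superscript $\theta$ marks quantities computed with these kernels and with the graph $G^\theta$ below.

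> **Algorithm A⁺** (constants $\gamma,\theta,\varepsilon,M$)
>
> **Phase 0 (Smoothing).** Independently for each pair of neighbors, with probability $\theta$ replace $X_{uv}$ by a sample from $\bar P(\|u-v\|)$. Call the result $G^\theta$.
>
> **Phases I–III.** Run Algorithm A on $G^\theta$, with kernels $P^\theta$, from $M$ centers equally spaced along the first axis. Call the outputs $\tilde\sigma_1,\dots,\tilde\sigma_M$.
>
> **Phase IV (Vote).** Pick $j$ such that $\operatorname{dist}(\tilde\sigma_i,\tilde\sigma_j)\le n/\sqrt L$ for more than $M/2$ indices $i$, or $j=1$ if there is none. Replace each $\tilde\sigma_i$ by its permissible relabeling closest to $\tilde\sigma_j$. Let $\bar\sigma$ be their vertexwise plurality.
>
> **Phase V (Bayes step).** Let $U=\{v:\Gamma^\theta(v,\bar\sigma)\le\varepsilon L\}$. For $v\in U$, let $\sigma^+(v)$ be a uniformly random maximizer of $\log\pi_a+\ell_a(v,\bar\sigma)$, computed from the original weights and kernels. For $v\notin U$, let $\sigma^+(v)=\bar\sigma(v)$.

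**Assumption 1 (Interior Chernoff point).** For every hardest pair, $\psi_{ab}$ is not monotone on $(0,1)$.

**Assumption 2 (Bounded likelihood ratios).** There is $\rho<\infty$ with $p_{ab}\le e^\rho p_{a'b'}$ for all $a,b,a',b'$.

**Admissible edge distributions.** The main theorem uses only Assumption 1. It holds if $P_{aw}(y)$ and $P_{bw}(y)$ are always mutually absolutely continuous, because then $\psi_{ab}(0+)=\psi_{ab}(1-)=0$. Hence it follows from Assumption 2, which HOS impose, and it covers Gaussian, Poisson and exponential weights. It also holds for some laws with different supports, such as $\mathrm{Ber}(p)$ within and $\mathrm{Ber}(0)$ between equally likely communities, for $0<p<1$.

We now define the constant. Under Assumption 1, each hardest pair has a unique maximizer $t=t_{ab}\in(0,1)$ of $\psi_{ab}$, and $\psi_{ab}''(t)<0$. Let $\xi_{ab}$ be the image of the measure $\pi_w\,p_{aw}^tp_{bw}^{1-t}\,dx\,d\mu$, restricted to $|x|\le r$, under the map $\log(p_{aw}/p_{bw})$. Put
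$$h_{ab}(z)=\min\{\pi_ae^{(1-t)z},\ \pi_be^{-tz}\}.$$
If $\xi_{ab}$ is concentrated on $s\mathbb Z$ for some $s>0$, take the largest such $s$ and let $H_{ab}=s\sum_{j\in\mathbb Z}h_{ab}(js)$. Otherwise let $H_{ab}=\int h_{ab}=\pi_a^t\pi_b^{1-t}/(t(1-t))$. Finally, with $\pi$ the circle constant,
$$K=\sum_{\{a,b\}\text{ hardest}}\frac{H_{ab}}{\sqrt{2\pi|\psi''_{ab}(t_{ab})|}},\qquad \Lambda_n=K\sqrt{\frac{\lambda}{\log n}}\;n^{1-\lambda/\lambda_{\rm IT}}.\tag{1}$$

**Theorem 3 (Optimal error at every intensity).** *Let $d\ge2$ and let Assumption 1 hold. For suitable constants $\gamma,\theta,\varepsilon,M$, Algorithm A⁺ runs in expected time $O(n\log n)$ and satisfies the following. Infima range over all estimators, efficient or not.*

*(a) $\mathbb P(\operatorname{err}(\sigma^+)>0)\sim\inf_\tau\mathbb P(\operatorname{err}(\tau)>0)\sim1-e^{-\Lambda_n}$.*

*(b) $\mathbb E\operatorname{err}(\sigma^+)\sim\inf_\tau\mathbb E\operatorname{err}(\tau)\sim\Lambda_n$.*

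*(c) If $\Lambda_n\to\Lambda\in(0,\infty)$, then $\operatorname{err}(\sigma^+)$ converges in law to $\mathrm{Poisson}(\Lambda)$. Every estimator satisfies $\limsup_n\mathbb P(\operatorname{err}(\tau)\le j)\le\mathbb P(\mathrm{Poisson}(\Lambda)\le j)$ for all $j$.*

*(d) If $\Lambda_n\to\infty$, then $\operatorname{err}(\sigma^+)/\Lambda_n\to1$ in probability. Every estimator satisfies $\operatorname{err}(\tau)\ge(1-o_{\mathbb P}(1))\Lambda_n$.*

*If instead $d=1$ and $W>2$, then (c) and (d) still hold, and both probabilities in (a) equal $1-e^{-\Lambda_n}+o(1)$.*

The running time charges unit cost for evaluating a density or an affinity, and for sampling from $\bar P(y)$. The proof also gives a result about the unmodified algorithm.

**Theorem 4 (The greedy rule reaches the threshold).** *Let $\lambda_\infty>\lambda_{\rm IT}$. If $d=1$, assume also $W>2$.*

*(a) Under Assumption 2, Algorithm A achieves exact recovery for every $\gamma\in(0,1]$.*

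*(b) For arbitrary kernels, Algorithm A applied to $G^\theta$ does so for every sufficiently small $\theta>0$.*

**Example 5 (Geometric block model).** Take a uniform prior, with $\mathrm{Ber}(p)$ within and $\mathrm{Ber}(q)$ between communities, where $p\ne q$ lie in $(0,1)$. All pairs are hardest, $t_{ab}=1/2$, and
$$|\psi''_{ab}(\tfrac12)|=\frac{2\nu_dr^d}{k}\Big(\sqrt{pq}\,\log^2\frac pq+\sqrt{(1-p)(1-q)}\,\log^2\frac{1-p}{1-q}\Big).$$
If the two logarithms generate a lattice $s\mathbb Z$, then $H_{ab}=(s/k)\coth(s/4)$. Otherwise $H_{ab}=4/k$.

Substituting into (1) gives the scaling window.

**Corollary 6 (Critical window).** *Under the hypotheses of Theorem 3, suppose that*
$$\frac{\lambda}{\lambda_{\rm IT}}=1+\frac{x-\frac12\log\log n}{\log n}\qquad\text{for a fixed }x\in\mathbb R.$$
*Then the optimal probability of exact recovery converges to $\exp(-K\sqrt{\lambda_{\rm IT}}\,e^{-x})$, and Algorithm A⁺ attains this limit. At $\lambda=\lambda_{\rm IT}$ exact recovery is possible. For $d\ge2$, the optimal failure probability there is asymptotic to $K\sqrt{\lambda_{\rm IT}/\log n}$.*

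## 3 Interpretation and comparison

**Comparison with the earlier guarantee.** For $d\ge2$ the two main theorems compare as follows.

| | HOS, Theorem 3 | Theorem 3 above |
|---|---|---|
| Intensities | $\lambda>\lambda_{\rm IT}$ | all $\lambda>0$ |
| Witness connectivity | required | not required |
| Short-range separation | required | not required |
| Edge laws | bounded likelihood ratios | Assumption 1 |
| Failure probability | $o(1)$ | $\sim1-e^{-\Lambda_n}$, optimal |
| Expected errors | not determined | $\sim\Lambda_n$, optimal |
| Total time | $n^{\lambda(2r)^d\log k+o(1)}+O(n\log^2n)$ | $O(n\log n)$ |

In dimension one, their witness-connectivity condition implies $W>2$. Theorem 4(a) therefore contains their recovery guarantee for Algorithm A in every dimension. On their long-range instance it lowers the proven intensity from $8.49$ to $\lambda_{\rm IT}\approx1.37$. We make no claim about their block-based Algorithm B.

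**Interpretation of Algorithm A⁺.** Smoothing bounds the damage that one wrong neighbor can do. It also discards information, which Phase V restores at the doubtful vertices. The vote is used because a single seed could fail more often than the genie when $\lambda$ is large. No decision of the algorithm depends on a spatial partition.

**Dimension one.** Some extra condition is unavoidable on the circle. If every community separates every pair at all distances up to $r$, then $W=2\lambda_\infty r$. Exact recovery is impossible when $\lambda r<1$ and $|\Omega|\ge2$ (Gaudio & Jin, 2026, Theorem 1).

## 4 Proof overview

**Initialization.** We follow the route of Gaudio et al. (2025) and HOS, through a restricted maximum-likelihood estimator. The use of a small sub-sampled seed also comes from Gaudio et al. (2025). The new step is a rigidity lemma: two nearby vertices that fit the data and receive the same label belong to the same community. It replaces short-range separation.

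**Propagation.** As in HOS (Lemma 25 and Proposition 26), errors stay locally bounded while the selected score is of order $\log n$. The set labeled during that period is closed under a bootstrap percolation rule. Falgas-Ravry & Sarkar (2021) study a related rule on random geometric graphs.

We enclose all obstacles in disjoint balls, by a merging procedure in the spirit of Aizenman & Lebowitz (1988), and move a labeled ball around them. The leftmost and rightmost vertices of a remaining island each lack witnesses in a half-ball. This device is familiar from Penrose (2003). The two half-balls are disjoint, so an island costs about $n^{-W}$.

**Refinement.** Two nearby vertices both have small margins with probability polynomially smaller than $n^{-I}$. Hence $\sigma^+$ agrees with the genie outside $o(\Lambda_n)$ vertices on average. We count the genie's errors by exponential tilting, as in Bahadur & Ranga Rao (1960), and by the Chen–Stein method.

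**Optimality.** The algorithm produces a set of pairwise non-neighboring vertices that contains almost all of the genie's errors. This set is computed from the data. Revealing the labels outside it therefore leaves a product posterior, on which no estimator can beat the genie.

## 5 Comparison with reported experiments

We ran no simulations. HOS (Table 7) report recovery frequencies for Example 5 with $k=3$, $d=2$, $r=3$, $p=0.8$, $q=0.2$ and $n=10^4$. Here $s=\log4$, $\lambda_{\rm IT}=5/(6\pi)$ and $K=3/(\pi\sqrt{9.6})\approx0.308$.

| $\lambda/\lambda_{\rm IT}$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $e^{-\Lambda_n}$ | 0.02 | 0.20 | 0.50 | 0.74 | 0.88 |
| Reported frequency | 0.00 | 0.15 | 0.30 | 0.70 | 1.00 |

Their data concern Algorithm A and use 10 or 20 trials per point, so the comparison is only illustrative. With no fitted parameter, (1) places the transition about where they observe it.

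## 6 Discussion and open problems

For $d\ge2$ and under Assumption 1, not knowing the neighbors' labels costs nothing at leading order. Two cases remain outside Theorem 3.

The first is a hardest pair with monotone $\psi_{ab}$, as in a geometric planted clique. Theorem 4(b) still gives recovery above the threshold, but we have not determined the error constant. The second is $d=1$ with $W\le2$, where gaps between witnesses may compete with single-vertex errors.

## A Notation guide

| Symbol | Meaning | Defined in |
|---|---|---|
| $\langle f\rangle$ | integral over displacements and labels | Sec. 2 |
| $\phi^{ab}_t,\ \psi_{ab}$ | affinity and its integrated deficit | Sec. 2 |
| $I,\ W$ | error exponent and witness exponent | Sec. 2 |
| $\ell_a,\ \mathcal I,\ \Gamma,\ g$ | log-likelihood, score, margin, genie | Def. 2 |
| $\Lambda_n$ | optimal mean number of errors, to leading order | (1) |
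| $\mathcal B$ | vertices near a possible island | App. D |
| $\mathcal M$ | vertices with small smoothed margin | App. E |
| $T$ | number of genie errors | App. F |

## B Theoretical background

### B.1 Model conventions

Constants do not depend on $n$, and $n$ is large. We write $B(x,R)$ for a closed ball. Averaging $p_{\omega(a)\omega(b)}$ over $\omega\in\Omega$ changes the laws only at a null set of distances. We may therefore assume $p_{\omega(a)\omega(b)}=p_{ab}$ everywhere.

Fix $A=2W+4$, and call an event *negligible* if its probability is $O(n^{-A})$. By Cauchy–Schwarz, a negligible event $F$ satisfies
$$\mathbb E\big[|V|^2\mathbf 1_F\big]=O(n^{-W}).\tag{2}$$

### B.2 Preliminaries

We use the following standard facts. For the first two see Last & Penrose (2018, Chapters 3 and 4). The third consists of the usual Chernoff bounds derived from the second.

**Lemma 7 (Poisson tools).** *Let $\Pi$ be a Poisson process with finite intensity measure $\xi$.*

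*(i) (Mecke equation.) For $f\ge0$, summing over ordered tuples of distinct points,*
$$\mathbb E\sum f(z_1,\dots,z_j,\Pi)=\int\mathbb E f\big(z_1,\dots,z_j,\Pi\cup\{z_1,\dots,z_j\}\big)\,d\xi^{j}.$$

*(ii) For bounded $f\ge0$, $\ \mathbb E\prod_{z\in\Pi}f(z)=\exp\big(-\int(1-f)\,d\xi\big)$.*

*(iii) If $0\le f\le C$ and $S=\sum_{z\in\Pi}f(z)$, then $\mathbb P(|S-\mathbb ES|\ge x)\le2e^{-x^2/(2C(\mathbb ES+x))}$. For $0<\delta<\beta\le\beta'$,*
$$\mathbb P(\mathrm{Poisson}(\beta'L)<\delta L)\le n^{-\beta+\delta\log(e\beta/\delta)}.$$

Let $\mathcal D$ be the event that every ball of radius $r$ holds at most $L^2$ vertices, and every community $a$ has at least $\lambda\pi_an/2$ vertices. Its complement is negligible, by (iii) and a covering of the torus. On $\mathcal D$ we have $|V|=O(nL)$, and balls of bounded radius hold $O(L^2)$ vertices.

We also use a volume bound: any set of pairwise non-neighboring vertices has size $O(n/L)$.

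**Lemma 8 (Smoothing).** *For $\theta\in(0,1)$, the graph $G^\theta$ is a GHCM with kernels $P^\theta$. It satisfies Assumption 2, and it has the same $\Omega$ and $W$ as $G$. As $\theta\to0$, its affinities converge pointwise to $\phi^{ab}_t$.*

*Proof.* We have $\theta\bar p\le p^\theta_{ab}\le k^2\bar p$. This gives Assumption 2, and it gives the convergence by domination. Moreover, $P^\theta_{ab}(y)=P^\theta_{a'b'}(y)$ if and only if $P_{ab}(y)=P_{a'b'}(y)$. These equalities and the prior determine $\Omega$ and $W$. ∎

## C Exact recovery on the initial set

**Proposition 9.** *For every $\gamma\in(0,1]$ there is $c>0$ such that, with probability $1-O(n^{-c})$, Phase I returns $\omega_o\sigma^*$ on $V_0$ for some $\omega_o\in\Omega$.*

Write $Q=o+[-r,r]^d$ and $n_0=\gamma\lambda L$, so that $V_0$ is a Poisson process of intensity $n_0$ on $Q$. Let $F_{ab}(x)=\sqrt{p_{ab}(\cdot\,;|x|)}\in L^2(\mu)$. In this section, norms of such functions are taken in $L^2(\mu)$. The squared distance between two of them is at most $2$. For $u\in V_0$ and a labeling $\sigma$ of $V_0$, put
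$$R_u(\sigma)=\sum_{v\in V_0\setminus\{u\}}\big\|F_{\sigma(u)\sigma(v)}(v-u)-F_{\sigma^*(u)\sigma^*(v)}(v-u)\big\|^2 .$$

For labels $a,b$ and any permutation $\omega$ of $Z$, call $(a,b,\omega)$ *separated* if
$$\big\langle\|F_{aw}(x)-F_{b\,\omega(w)}(x)\|^2\big\rangle>0.$$
Since $D>0$, the triple $(a,b,\mathrm{id})$ is separated whenever $a\ne b$. Let $2^{d+1}\Delta$ be the smallest of these positive numbers, and put $\beta=\Delta/20$.

Translation is continuous in $L^2(dx\otimes\mu)$. We can therefore cut $Q$ into finitely many congruent cubical cells, so small that
$$\sum_{a,b}\int_Q\|F_{ab}(y-x)-F_{ab}(y-x')\|^2\,dy\le\beta/2$$
whenever $x,x'$ lie in equal or touching cells.

Choose $\alpha\in(0,\beta)$ smaller than $\frac12\min_a\pi_a$ times the volume of a cell. Require also that $3\alpha<|Q|\,|\pi_a-\pi_b|$ whenever $\pi_a\ne\pi_b$. Call $\sigma$ *balanced* if $\big||\sigma^{-1}(a)|-\pi_an_0|Q|\big|\le\alpha n_0$ for all $a$.

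By Lemma 7(i) and (iii), the following hold with probability $1-O(n^{-c})$ for some $c>0$.

- **(S1)** For all $u\in V_0$ and all separated $(a,b,\omega)$, $\ \sum_{v\ne u}\|F_{a\sigma^*(v)}(v-u)-F_{b\,\omega\sigma^*(v)}(v-u)\|^2\ge\Delta n_0$.
- **(S2)** For all $u,u'\in V_0$ in equal or touching cells, $\ \sum_{v\ne u,u'}\sum_{a,b}\|F_{ab}(v-u)-F_{ab}(v-u')\|^2\le\beta n_0$.
- **(S3)** Every cell holds more than $\alpha n_0$ vertices of $V_0$ from every community, $|V_0|\le2n_0|Q|$, and $\sigma^*$ is balanced.

For (S1), note that $Q$ contains an orthant of $B(u,r)$ and that the summand is radial. The mean of the sum is therefore at least $2\Delta n_0$.

Given $\sigma$, call $u$ *loud* if $R_u(\sigma)>\beta n_0$, and *quiet* otherwise.

**Lemma 10 (Rigidity).** *Under (S1)–(S3), every balanced $\sigma$ has at least $c_0\operatorname{dist}(\sigma,\sigma^*)$ loud vertices, where $c_0=\min\{1,\alpha/(2|Q|)\}$.*

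*Proof.* If there are at least $\alpha n_0$ loud vertices, the claim follows from $|V_0|\le2n_0|Q|$. Suppose there are fewer. Then every cell contains quiet vertices of every community.

Let $u\ne u'$ be quiet vertices in equal or touching cells, with $\sigma(u)=\sigma(u')=e$. Let $a,b$ be their true labels. Consider five sequences indexed by $v\in V_0\setminus\{u,u'\}$:
$$F_{a\sigma^*(v)}(v-u),\quad F_{e\sigma(v)}(v-u),\quad F_{e\sigma(v)}(v-u'),\quad F_{b\sigma^*(v)}(v-u'),\quad F_{b\sigma^*(v)}(v-u).$$
Consecutive sequences are within $\ell^2$-distance $\sqrt{\beta n_0}$, alternately by quietness and by (S2). So the first and last have squared distance at most $16\beta n_0=0.8\Delta n_0$. Restoring the term $v=u'$ adds at most $2$. By (S1), $a=b$.

Thus, on the quiet vertices of a cell, $\sigma$ determines $\sigma^*$ through a map from a subset of $Z$ onto $Z$. Such a map is a permutation. By the previous paragraph, touching cells have the same permutation. Hence $\sigma=\omega\sigma^*$ on all quiet vertices, for a single permutation $\omega$.

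Suppose that some $(a,\omega(a),\omega)$ is separated. By (S1), a quiet vertex $u$ of community $a$ has $R_u(\sigma)\ge\Delta n_0-2\alpha n_0>\beta n_0$, which is a contradiction. So $\omega$ preserves the kernels.

The sizes of $\sigma^{-1}(\omega(a))$ and $(\sigma^*)^{-1}(a)$ differ by less than $\alpha n_0$. Balance then gives $|Q|\,|\pi_a-\pi_{\omega(a)}|\le3\alpha$, so $\omega$ preserves the prior. Therefore $\omega\in\Omega$, and $\operatorname{dist}(\sigma,\sigma^*)$ is at most the number of loud vertices. ∎

*Proof of Proposition 9.* Let $\check\sigma$ maximize the likelihood of the weights inside $V_0$ over balanced labelings. Condition on locations and labels satisfying (S1)–(S3), and fix a balanced $\sigma$ with $\operatorname{dist}(\sigma,\sigma^*)=j$.

Apply Markov's inequality to the square root of the likelihood ratio. The probability that $\sigma$ is at least as likely as $\sigma^*$ is at most the product of the Hellinger affinities over all pairs. Each affinity has the form $1-\frac12\|F-F'\|^2$, so this product is at most
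$$\exp\Big(-\tfrac14\sum_uR_u(\sigma)\Big)\le e^{-c_0\beta n_0j/4}.$$
There are at most $k!\,(k|V_0|)^j$ such labelings. Summing over $j\ge1$ shows that $\operatorname{dist}(\check\sigma,\sigma^*)=0$ with probability $1-O(n^{-c})$, after decreasing $c$.

We pass to the MAP labeling as in HOS. Let $Y$ be the posterior probability of the $\Omega$-orbit of $\check\sigma$, so that $\mathbb E(1-Y)=O(n^{-c})$. The orbit has at most $k!$ members, all with the same posterior probability. If $Y>k!/(k!+1)$, every MAP labeling lies in this orbit. Markov's inequality finishes the proof. ∎

## D Propagation proof

Assumption 2 is in force in this section. The value of $\lambda_\infty$ is arbitrary.

**Proposition 11.** *Let $d\ge2$, $\gamma\in(0,1]$ and $\zeta\in(0,W)$. There are $c>0$, $m\in\mathbb N$, a random set $\mathcal B\subseteq V$ that does not depend on the center, and an event $\mathcal G_o$ for each center $o$, such that:*

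*(i) $\mathbb E|\mathcal B|\le n^{1-W+\zeta+o(1)}$.*

*(ii) $\mathbb P(\mathcal G_o)=1-O(n^{-c})$, and $\mathcal G_o$ depends only on the vertices, labels, weights and thinning within a bounded distance of $o$.*

*(iii) On $\mathcal G_o$, outside a negligible event, $\tilde\sigma(v)=\omega_o\sigma^*(v)$ for every $v\notin\mathcal B$ with $\Gamma(v,\sigma^*)>2\rho m$.*

*If $d=1$ and $W>2$, the conclusion of (iii) holds with probability $1-o(1)$ and with $\mathcal B=\emptyset$.*

### D.1 Witness structure

For $\kappa\in(0,r)$ let
$$E_{ab}=\{(x,w):|x|\ge\kappa,\ \phi^{ab}_{1/2}(x,w)\le e^{-\kappa}\}.$$
By monotone convergence, we can fix $\kappa$ so that $\lambda_\infty\langle\mathbf 1_{E_{ab}}\rangle>W-\zeta/2$ for all $a\ne b$.

Call $v$ an *$ab$-witness* of $u$ if $(v-u,\sigma^*(v))\in E_{ab}$. Every witness of $u$ is a neighbor of $u$. A set $S$ *supports* $u$ if, for every pair $a\ne b$, it contains at least $\delta L$ of the $ab$-witnesses of $u$. The constant $\delta$ is chosen below. A set $S\subseteq V$ is *closed* if it contains every vertex that it supports.

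Fix finitely many cones $C_i$ of positive solid angle, with apex at the origin, such that for each direction some $C_i$ lies within angle $\arccos(3/4)$ of it. Call a vertex $u$

- *irregular* if some $u+C_i$ fails to support it;
- *right-deficient* if $u+\{x:x_1>0\}$ fails to support it;
- *left-deficient* if $u+\{x:x_1<0\}$ fails to support it.

These regions are understood within $B(u,r)$.

The sets $E_{ab}$ are radial. So each cone and each orthant carries a fixed positive fraction of their mass, and each half-space carries one half. By Lemma 7(iii), we can fix $\delta,c_1>0$ such that, for a vertex $u$ added at any location,
$$\mathbb P(u\text{ irregular})=O(n^{-c_1}),\qquad \mathbb P(u\text{ right-deficient})=O(n^{-(W-\zeta)/2}).\tag{3}$$
The second bound also holds for left-deficiency. We can further arrange that $V_0$ fails to support an added vertex of $B(o,r)$ with probability $O(n^{-c_1})$.

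Fix an integer $q\ge2$ with $c_1q>A+1$. Let $\mathcal C$ be the event that some ball of radius $10rq$ contains $q$ irregular vertices at mutual distances greater than $2r$. Irregularity at such locations depends on disjoint regions. The Mecke equation gives $\mathbb P(\mathcal C)=O(nL^{q-1}n^{-c_1q})$, so $\mathcal C$ is negligible.

A *trap* is a pair of vertices $(u^-,u^+)$, possibly equal, such that

- $\|u^+-u^-\|\le10rq$ and $(u^+-u^-)_1\ge0$;
- $u^-$ is left-deficient and $u^+$ is right-deficient.

The two deficiencies depend on disjoint open half-balls, which contain neither $u^-$ nor $u^+$. By (3) and the Mecke equation, the expected number of traps is $O(Ln^{1-W+\zeta})$. Let $\mathcal B$ be the set of vertices within distance $11rq$ of a vertex of a trap. Using $\mathcal D$ and (2), we obtain (i).

Let $\mathcal G_o$ be the event that Phase I succeeds, that $V_0$ supports every vertex of $B(o,r)$, and that $B(o,10rq)$ contains no irregular vertex. Proposition 9 and the bounds above give (ii).

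**Lemma 12 (Growth).** *Let $S$ be closed and $V\cap B(x,r)\subseteq S$. If $B(x,2r)$ contains no irregular vertex, then $V\cap B(x,r+\kappa/4)\subseteq S$.*

*Proof.* Let $u$ be a vertex with $h=\|u-x\|\in(r,r+\kappa/4]$. Choose $C_i$ within angle $\arccos(3/4)$ of $x-u$. A witness $v\in u+C_i$ has $y=\|v-u\|\in[\kappa,r]$. Hence
$$\|v-x\|^2\le h^2+y^2-\tfrac32hy\le h(h-y/2)\le(r+\kappa/4)(r-\kappa/4)<r^2 .$$
All these witnesses lie in $S$. Since $u$ is not irregular, $S$ supports $u$. ∎

**Lemma 13 (Islands contain traps).** *Let $d\ge2$ and work on $\mathcal G_o\setminus\mathcal C$. If $S\supseteq V_0$ is closed, every vertex outside $S$ is within distance $10rq$ of a vertex of a trap.*

*Proof.* Take a maximal set of irregular vertices at mutual distances greater than $2r$, and put a ball of radius $5r$ around each. While two balls intersect, replace them by a ball that contains both and whose radius is the sum of their radii.

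A ball formed from $j$ initial balls has radius $5rj$ and contains their $j$ centers. If $j$ ever reached $q$, the first such ball would have $j<2q$, and $\mathcal C$ would occur. So we end with disjoint closed balls $B_1,B_2,\dots$ of radius less than $5rq$. By maximality, their union covers $B(u,3r)$ for every irregular $u$.

Let $O$ be the complement of this union. It is path-connected, because for $d\ge2$ a path can be rerouted along a slightly larger sphere around each $B_i$. It contains $o$, because each $B_i$ contains an irregular vertex and has diameter less than $10rq$.

On $\mathcal G_o$ we have $V\cap B(o,r)\subseteq S$. Move along a path in $O$ in steps of length at most $\kappa/4$. Lemma 12 gives $V\cap B(x,r)\subseteq S$ for every $x\in O$. Thus, for each vertex $u\notin S$, the ball $B(u,r)$ misses $O$. Being connected, it lies in a single $B_i$.

Fix such a $B_i$. Among its vertices outside $S$, let $u^-$ and $u^+$ have the smallest and largest first coordinate. All neighbors of $u^+$ lie in $B_i$, so those to its right belong to $S$. Since $S$ does not support $u^+$, this vertex is right-deficient. Likewise $u^-$ is left-deficient, and the two form a trap inside $B_i$. ∎

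### D.2 Errors in Phase II

Call a vertex *early* if it lies in $V_0$, or if it is labeled in Phase II before any step whose selected score is below $\kappa\delta L/2$. Fix $m$ with $(m+1)\kappa\delta/2>A+1$. The error count in the next lemma follows the argument of HOS.

**Lemma 14.** *On $\mathcal G_o$, outside a negligible event, every vertex has at most $m$ early neighbors with $\hat\sigma\ne\omega_o\sigma^*$, and the early vertices form a closed set.*

*Proof.* Condition on $V$, $\sigma^*$, $V_0$ and the weights inside $V_0$, and suppose that $\mathcal G_o\cap\mathcal D$ holds. Replacing $\sigma^*$ by $\omega_o\sigma^*$ changes neither the law of the remaining weights nor the family of closed sets. So assume $\omega_o=\mathrm{id}$.

Stop Phase II when the early period ends, or as soon as some vertex has $m+1$ mislabeled neighbors. At each step up to then, the selected vertex $v$ is determined by the history. The weights joining it to its labeled neighbors have not yet been read. Let $a=\sigma^*(v)$ and $b\ne a$. Conditionally on the history,
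$$\mathbb P\big(\ell_b(v,\hat\sigma)\ge\ell_a(v,\hat\sigma)\big)\le\prod_u\int\sqrt{\frac{p_{b\hat\sigma(u)}}{p_{a\hat\sigma(u)}}}\;p_{a\sigma^*(u)}\,d\mu\le e^{\rho m-\mathcal I(v,\hat\sigma)} .$$
Here we used $p_{a\sigma^*(u)}\le e^\rho p_{a\hat\sigma(u)}$ for the at most $m$ mislabeled neighbors $u$. Each step therefore errs with conditional probability at most $\epsilon_n=ke^{\rho m}n^{-\kappa\delta/2}$.

Fix a vertex $z$. At most $L^2$ steps label a neighbor of $z$, and whether a step does so is known beforehand. By the tower property and a union bound, $m+1$ of these steps err with probability at most $(L^2\epsilon_n)^{m+1}$. Summing over the $O(nL)$ choices of $z$ gives $O(n^{-A})$. This proves the first claim.

Now suppose that the first claim holds, and that the early set supports a vertex $u$ which is not early. At the moment when exactly the early vertices are labeled, $u$ has score at least $\kappa(\delta L-m)\ge\kappa\delta L/2$. Phase II would then label another early vertex, which is a contradiction. ∎

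*Proof of Proposition 11.* Only (iii) remains. By Lemmas 13 and 14, all neighbors of a vertex $v\notin\mathcal B$ are early, and at most $m$ of them are mislabeled. Each mislabeled neighbor changes a difference $\ell_a-\ell_b$ by at most $2\rho$. So Phase III labels $v$ correctly if $\Gamma(v,\sigma^*)>2\rho m$.

For $d=1$, take $\zeta<W-2$. By (3), with probability $1-o(1)$ there is no right-deficient vertex. Suppose that some vertex is not early, and take the last such vertex when going rightward around the circle from $o$. It lies outside $B(o,r)$, so all its neighbors to the right are early. Closedness then makes it early, which is a contradiction. Hence all vertices are early, and we conclude as before. ∎

**Proposition 15 (Runtime).** *If $(k-1)\gamma\lambda_\infty(2r)^d\le1/2$, Algorithms A and A⁺ run in expected time $O(n\log n)$.*

*Proof.* Exhaustive search in Phase I has expected cost $O(\mathbb E[|V_0|^2k^{|V_0|}])\le n^{1/2+o(1)}$. The expected number of neighboring pairs is $O(nL)$, and bucketing the locations lists them in that expected time.

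In Phase II, store for each vertex the $\binom k2$ sums that define its score. Each neighboring pair causes at most one update, and scores never decrease. In a Fibonacci heap, an increase costs $O(1)$ amortized time and an extraction costs $O(\log|V|)$ (Fredman & Tarjan, 1987). The other phases make a bounded number of passes over the vertices and pairs. ∎

## E Refinement

### E.1 Margins

Write $\Gamma(v)=\Gamma(v,\sigma^*)$. Given a number $t_{ab}\in(0,1)$ for each ordered pair $a\ne b$, put
$$t_0=\min_{a\ne b} t_{ab},\qquad I_*=\lambda_\infty\min_{a\ne b}\langle1-\phi^{ab}_{t_{ab}}\rangle,\qquad J_*=\lambda_\infty\min_{a\ne b}\big\langle1-(\phi^{ab}_{t_{ab}})^2\big\rangle .$$
Note that $I_*\le J_*\le W$.

**Lemma 16.** *Let Assumption 2 hold, and fix $x>0$ and $R<\infty$.*

*(i) $\mathbb E\,\#\{v:\Gamma(v)\le xL\}\le n^{1-I_*+x+o(1)}$.*

*(ii) $\mathbb E\,\#\{v:\Gamma(v)\le-xL\}\le n^{1-I_*-t_0x+o(1)}$.*

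*(iii) The expected number of pairs $u\ne v$ within distance $R$ with $\Gamma(u),\Gamma(v)\le xL$ is at most $n^{1-J_*+2x+o(1)}$.*

*Proof.* Add a vertex $v$ with label $b$, and let $a\ne b$. Integrating first over the weights and then using Lemma 7(ii),
$$\mathbb E\,e^{t(\ell_a(v,\sigma^*)-\ell_b(v,\sigma^*))}=\mathbb E\prod_u\phi^{ab}_t(u-v,\sigma^*(u))=n^{-\lambda\psi_{ab}(t)} .$$
Markov's inequality at $t=t_{ab}$ and the Mecke equation give (i) and (ii).

For (iii), add vertices $u,v$ with labels $b,b'$, and fix competing labels $a\ne b$ and $a'\ne b'$. Deleting the weight $X_{uv}$ changes each log-likelihood difference by at most $\rho$. The two differences are then independent, given all locations and labels.

Let $f$ and $f'$ be $\phi^{ab}_{t_{ab}}$ and $\phi^{a'b'}_{t_{a'b'}}$, translated to $u$ and $v$. By Markov's inequality, both differences are at least $-xL$ with probability at most
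$$e^{2(xL+\rho)}\,n^{-\lambda\langle1-ff'\rangle}.$$
Now use $1-ff'\ge\frac12(1-f^2)+\frac12(1-f'^2)$. The Mecke equation contributes a factor $O(nL)$. ∎

*Proof of Theorem 4.* (a) Choose the $t_{ab}$ so that $I_*>1$. By Lemma 16(i) with small $x$, all margins exceed $xL>2\rho m$ with probability $1-o(1)$. Since $W\ge I>1$, Proposition 11 with small $\zeta$ gives $\mathcal B=\emptyset$ with probability $1-o(1)$. Its conclusion (iii) then gives exact recovery.

(b) By Lemma 8 and dominated convergence, $I_*^\theta>1$ for small $\theta$, while $W$ and $\Omega$ are unchanged. Apply (a) to $G^\theta$. ∎

### E.2 Coupling with the genie

From now on Assumption 1 holds, and Assumption 2 is used only for $G^\theta$. For hardest pairs let $t_{ab}$ be the maximizer of $\psi_{ab}$. For the other pairs choose $t_{ab}$ with $\psi_{ab}(t_{ab})>D$. Then $I_*=I$.

We claim that $J_*>I$. Only hardest pairs need checking. If $\phi^{ab}_{t_{ab}}$ took only the values $0$ and $1$ almost everywhere, the laws involved would be mutually singular or equal. Then $\psi_{ab}$ would be constant, contrary to Assumption 1. So $\langle1-(\phi^{ab}_{t_{ab}})^2\rangle>\langle1-\phi^{ab}_{t_{ab}}\rangle=D$.

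We fix the constants in the following order.

1. Put $\varepsilon=(J_*-I)/10$ and $\eta=t_0\varepsilon/2$.
2. By Lemma 8, take $\theta$ so small that $I_*^\theta\ge I-\eta$ and $J_*^\theta\ge J_*-\varepsilon$.
3. Take $\gamma$ as in Proposition 15.
4. Apply Proposition 11 to $G^\theta$ with $\zeta=\varepsilon$, and take $M\ge2A/c$. For $d=1$, take $M=1$ and $\mathcal B=\emptyset$.

Call a random set of vertices *rare* if its expected size is at most $n^{1-I-\eta+o(1)}$. This bound is $o(\Lambda_n)$, because $\Lambda_n=n^{1-I+o(1)}$. By $\mathcal D$ and (2), the vertices within a bounded distance of a rare set again form a rare set.

Let $U^\circ$ be the set of vertices of $U$ with no neighbor in $U$.

**Proposition 17.** *Let $d\ge2$. The tie-breaking rules can be coupled so that, for a random $\omega\in\Omega$ and a rare set $\mathcal R$, every $v\notin\mathcal R$ satisfies*
$$\sigma^+(v)=\omega g(v),\qquad\text{and}\qquad g(v)\ne\sigma^*(v)\ \Longrightarrow\ v\in U^\circ .$$
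*For $d=1$ and $W>2$, the same holds on an event of probability $1-o(1)$.*

*Proof. Step 1: exceptional vertices.* Define
$$\mathcal M=\{v:\Gamma^\theta(v)\le2\varepsilon L\},\qquad\mathcal X_1=\{v:\Gamma^\theta(v)<-\varepsilon L\}.$$
Let $\mathcal X_2$ be the set of $v$ with $\Gamma^\theta(v)>\varepsilon L$ for which $\sigma^*(v)$ is not the unique maximizer of $\log\pi_a+\ell_a(v,\sigma^*)$.

The set $\mathcal X_1$ is rare by Lemma 16(ii). To treat $\mathcal X_2$, add a vertex $v$ with a label drawn from the prior, and condition on everything except that label. Smoothing does not use labels, so the conditional probability of label $a$ is proportional to $\pi_ae^{\ell_a(v,\sigma^*)}$. The event
$$E=\{\pi_be^{\ell_b}\ge\pi_ae^{\ell_a},\ \ \ell^\theta_a-\ell^\theta_b>\varepsilon L\},$$
with all terms evaluated at $(v,\sigma^*)$, is determined by the conditioning. Therefore
$$\mathbb P(E,\ \sigma^*(v)=a)\le\mathbb P(E,\ \sigma^*(v)=b)\le\mathbb P(v\in\mathcal X_1,\ \sigma^*(v)=b).$$
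Summing over $a\ne b$ gives $\mathbb E|\mathcal X_2|\le k\,\mathbb E|\mathcal X_1|$.

Call $v$ *clean* if $v\notin\mathcal X_1\cup\mathcal X_2$, the set $N[v]$ misses $\mathcal B$, and $N[v]$ contains at most one vertex of $\mathcal M$. Let $\mathcal N$ be the set of vertices that are not clean. It is rare by the bounds above, Proposition 11(i) and Lemma 16(iii), because
$$W-\varepsilon\ge I+9\varepsilon,\qquad J_*^\theta-4\varepsilon\ge I+5\varepsilon .$$

*Step 2: the vote.* Call a run *good* if its output agrees with some permissible relabeling of $\sigma^*$ outside $\mathcal B\cup\mathcal M$. Let $\mathcal H$ be the event that $\mathcal D$ holds, more than half of the runs are good, and $|\mathcal N|\le n/L$.

Let $d\ge2$. The events $\mathcal G_o$ at the $M$ centers are independent for large $n$. At least half of them fail with probability $O(n^{-cM/2})=O(n^{-A})$. Also, on $\mathcal D\cap\{|\mathcal N|>n/L\}$ we have $|V|=O(L^2)|\mathcal N|$. Together with (2) and Proposition 11(iii), this gives
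$$\mathbb E\big[|V|\mathbf 1_{\mathcal H^c}\big]\le n^{1-I-\eta+o(1)}.\tag{4}$$

Work on $\mathcal H$. The clean vertices of $\mathcal M$ are pairwise non-neighboring, and $\mathcal B\subseteq\mathcal N$. Hence $|\mathcal B\cup\mathcal M|=O(n/L)$, and every good run is an eligible choice of $j$ in Phase IV.

Two majorities intersect, so the chosen $\tilde\sigma_j$ is within $n/\sqrt L$ of a good run. It is therefore within Hamming distance $o(n)$ of $\omega\sigma^*$ for some $\omega\in\Omega$. On $\mathcal D$, distinct permissible relabelings of $\sigma^*$ are at distance of order $n$. Thus every good run is aligned with this same $\omega$, and
$$\bar\sigma=\omega\sigma^*\quad\text{outside }\mathcal B\cup\mathcal M.\tag{5}$$
Off $\mathcal H$, put $\omega=\mathrm{id}$.

*Step 3: the Bayes step.* Break ties in Phase V with independent uniform orderings of $Z$, one per vertex. Give the genie the same orderings, pulled back by $\omega$. Since $\omega$ does not depend on the orderings, the new ones are again uniform, mutually independent, and independent of the labels, the graph and Phases 0–IV.

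Work on $\mathcal H$, and by symmetry write the argument for $\omega=\mathrm{id}$. Let $v$ be clean. There are three cases.

- *$v\notin\mathcal M$.* By (5), $\bar\sigma$ is correct at $v$ and at all but at most one neighbor. So $\Gamma^\theta(v,\bar\sigma)>2\varepsilon L-O(1)>\varepsilon L$. Hence $v\notin U$ and $\sigma^+(v)=\sigma^*(v)$. Since $v\notin\mathcal X_2$, also $g(v)=\sigma^*(v)$.
- *$v\in\mathcal M\cap U$.* All neighbors of $v$ are correctly labeled, so $\sigma^+(v)=g(v)$.
- *$v\in\mathcal M\setminus U$.* Again all neighbors are correct. So $\bar\sigma(v)$ beats every other label by more than $\varepsilon L$ in $\ell^\theta_{\cdot}(v,\sigma^*)$. Since $v\notin\mathcal X_1$, this forces $\bar\sigma(v)=\sigma^*(v)$ and $\Gamma^\theta(v)>\varepsilon L$. Since $v\notin\mathcal X_2$, we get $g(v)=\sigma^*(v)=\sigma^+(v)$.

Let $\mathcal R=\bigcup_{v\in\mathcal N}N[v]$ on $\mathcal H$, and $\mathcal R=V$ otherwise. It is rare by Step 1 and (4). The three cases show that $\sigma^+=\omega g$ outside $\mathcal R$.

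If the genie errs at $v\notin\mathcal R$, then $v$ falls in the second case. Its neighbors are clean and lie outside $\mathcal M$, so they fall in the first case and are not in $U$. Hence $v\in U^\circ$.

For $d=1$, Proposition 11 and Markov's inequality give $\mathbb P(\mathcal H)=1-o(1)$. We take $\mathcal R=\bigcup_{v\in\mathcal N}N[v]$ and argue on $\mathcal H$ in the same way. ∎

## F Error asymptotics and optimality

Let $T=\#\{v:g(v)\ne\sigma^*(v)\}$. The three lemmas of this section hold in every dimension.

### F.1 The errors of the genie

We use two classical local limit theorems. Let $S_j$ be a sum of $j$ i.i.d. centered variables with variance $\varsigma^2\in(0,\infty)$. If their characteristic function has modulus less than $1$ away from the origin, then for each $y>0$,
$$\sup_x\Big|\sqrt{2\pi\varsigma^2j}\;\mathbb P(x<S_j\le x+y)-y\,e^{-x^2/(2\varsigma^2j)}\Big|\to0$$
(Stone, 1965). If they take values in $s\mathbb Z$ and have maximal span $s$, the same holds with $\mathbb P(S_j=x)$ in place of the interval probability, with $y=s$, and with $x\in s\mathbb Z$ (Gnedenko & Kolmogorov, 1954, §49).

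**Lemma 18.** $\mathbb ET\sim\Lambda_n$.

*Proof.* By the Mecke equation, $\mathbb ET=\lambda n\,e_n$, where $e_n$ is the genie's error probability at an added vertex. If that vertex has label $a$, the triples (displacement, label, weight) of its neighbors form a Poisson process of intensity $\lambda L\,\pi_wp_{aw}\,dx\,d\mu$ on $|x|\le r$.

Take as reference law the process with $\bar p$ in place of $p_{aw}$. The total masses agree, so the law under label $a$ has density $f_a=\prod p_{aw}/\bar p$, with the product taken over the triples. Then $e_n=\int\big(\sum_a\pi_af_a-\max_a\pi_af_a\big)$.

For $x_1\ge\dots\ge x_k\ge0$, the sum of all pairwise minima is $\sum_j(j-1)x_j$, and the sum of all triple minima is $\sum_j\binom{j-1}2x_j$. It follows that
$$0\le\sum_{\{a,b\}}\int\min(\pi_af_a,\pi_bf_b)-e_n\le\sum_{\{a,b,c\}}\int\min(f_a,f_b,f_c).\tag{6}$$

*Pairs.* By Lemma 7(ii), $\int f_a^tf_b^{1-t}=n^{-\lambda\psi_{ab}(t)}$. Pairs that are not hardest therefore contribute polynomially less than $n^{-\lambda D}$. For a hardest pair, let $t=t_{ab}$ and $S=\log(f_a/f_b)$. Then
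$$\int\min(\pi_af_a,\pi_bf_b)=\int_{\{f_af_b>0\}}f_a^tf_b^{1-t}\,h_{ab}(S)=n^{-\lambda D}\;\widetilde{\mathbb E}\,h_{ab}(S),$$
where $\widetilde{\mathbb E}$ refers to the probability density proportional to $f_a^tf_b^{1-t}$.

Under this law the triples form a Poisson process with $p_{aw}^tp_{bw}^{1-t}$ in place of $p_{aw}$. So $S$ is compound Poisson with jump measure $\lambda L\xi_{ab}$. Its mean is $-\lambda L\psi_{ab}'(t)=0$, and its variance is $\lambda L|\psi_{ab}''(t)|$.

Write $S$ as a sum of $\lfloor\lambda L\rfloor$ i.i.d. compound Poisson variables with jump measure $\xi_{ab}$, plus an independent remainder that is bounded in probability. The characteristic function of a summand has modulus $\exp(-\int(1-\cos yz)\,\xi_{ab}(dz))$ at $y$. So the two cases in the definition of $H_{ab}$ are exactly the lattice and non-lattice cases above.

The local limit theorems are uniform in $x$, so the remainder does not affect their conclusions. The function $h_{ab}$ is continuous and decays exponentially. Bounding it above and below by step functions, or summing directly in the lattice case, gives
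$$\widetilde{\mathbb E}\,h_{ab}(S)\sim\frac{H_{ab}}{\sqrt{2\pi\lambda L|\psi_{ab}''(t)|}} .$$

*Triples.* For $\mathbf t=(t_1,t_2,t_3)$ in the closed probability simplex, put
$$\Psi(\mathbf t)=\Big\langle1-\int_{\{p_{aw}p_{bw}p_{cw}>0\}}p_{aw}^{t_1}p_{bw}^{t_2}p_{cw}^{t_3}\,d\mu\Big\rangle .$$
This function is concave, and $\int\min(f_a,f_b,f_c)\le n^{-\lambda\Psi(\mathbf t)}$ by Lemma 7(ii). On each edge of the simplex, $\Psi$ is at least the corresponding $\psi$. We claim that $\sup\Psi>D$.

Suppose not. Then all three pairs are hardest, and $\Psi=D$ at their three maximizers, one in the interior of each edge. By concavity, $\Psi=D$ on the nondegenerate triangle that these points span.

In the direction $(1,-1,0)$, the inner integrand is strictly convex wherever $p_{aw}\ne p_{bw}$. So $p_{aw}=p_{bw}$ almost everywhere on $\{p_{aw}p_{bw}p_{cw}>0\}$. The equality $\Psi=\psi_{ab}$ at $t_{ab}$ shows that this set coincides with $\{p_{aw}p_{bw}>0\}$ up to a null set. Hence $\psi_{ab}$ is constant, contrary to Assumption 1.

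The right side of (6) is thus polynomially smaller than $n^{-\lambda D}$. Summing over the hardest pairs and multiplying by $\lambda n$ gives (1). ∎

**Lemma 19.** *If $\Lambda_n\to0$, then $\mathbb P(T>0)\sim\Lambda_n$. If $\Lambda_n\to\Lambda\in(0,\infty)$, then $T$ converges in law to $\mathrm{Poisson}(\Lambda)$. If $\Lambda_n\to\infty$, then $T/\Lambda_n\to1$ in probability.*

*Proof.* Let $b_n$ be the expected number of ordered pairs of distinct genie errors within distance $8r\sqrt d$. Every genie error lies in $\mathcal M\cup\mathcal X_2$. Pairs inside $\mathcal M$ are bounded by Lemma 16(iii). Pairs meeting $\mathcal X_2$ are bounded using the rarity of $\mathcal X_2$, the event $\mathcal D$ and (2). Hence $b_n=o(\Lambda_n)$.

Cut the torus into congruent cubes with side in $[3r,4r]$, and let $T_i$ count the genie errors in cube $i$. Write $i\sim j$ if the cubes are equal or touch. The variable $T_i$ depends only on data within distance $r$ of its cube, so it is independent of $(T_j)_{j\not\sim i}$. Therefore
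$$\operatorname{Var}T\le\sum_{i\sim j}\mathbb E\,T_iT_j\le\mathbb ET+b_n=(1+o(1))\Lambda_n .$$
Chebyshev's inequality gives the third claim. The bounds $(\mathbb ET)^2/\mathbb ET^2\le\mathbb P(T>0)\le\mathbb ET$ give the first.

For the second claim let $Y_i=\mathbf 1\{T_i>0\}$, so that $\mathbb E(T-\sum_iY_i)\le b_n\to0$. By Arratia et al. (1989, Theorem 1), the total variation distance from $\sum_iY_i$ to the Poisson law with the same mean is at most
$$\sum_{i\sim j}\mathbb EY_i\,\mathbb EY_j+\sum_{i\sim j,\ i\ne j}\mathbb E\,Y_iY_j\le O(\Lambda_n^2L/n)+b_n\to0 .$$
The first sum was bounded using translation invariance. ∎

### F.2 The lower bound

Let $T^\circ$ be the number of genie errors in $U^\circ$.

**Lemma 20.** *For every estimator $\tau$ there is a random variable $T_\tau\le|V|$ that stochastically dominates $T^\circ$ and satisfies $\operatorname{err}(\tau)\ge T_\tau$ on $\mathcal D$.*

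*Proof.* Take any internal randomness of $\tau$ to be independent of everything else. Let $\mathcal F$ be generated by $G$, the randomness of $\tau$ and of Phases 0–IV, and the labels outside $U^\circ$.

The set $U^\circ$ is a function of $G$ and of randomness that does not involve the labels. The posterior given $G$ is proportional to
$$\prod_v\pi_{\sigma(v)}\prod_{\{u,v\}\text{ neighbors}}p_{\sigma(u)\sigma(v)}(X_{uv};\|u-v\|),$$
and no factor involves two vertices of $U^\circ$. Given $\mathcal F$, the labels in $U^\circ$ are therefore independent, with laws $q_v(a)\propto\pi_ae^{\ell_a(v,\sigma^*)}$. So $T^\circ$ is conditionally a sum of independent Bernoulli variables with parameters $1-\max_aq_v(a)$.

Choose $\omega'\in\Omega$ to minimize the Hamming distance between $\tau$ and $\omega'\sigma^*$ on $V\setminus U^\circ$. This choice is $\mathcal F$-measurable. Put
$$T_\tau=\#\{v\in U^\circ:\tau(v)\ne\omega'\sigma^*(v)\}.$$
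Given $\mathcal F$, this is a sum of independent Bernoulli variables with parameters at least $1-\max_aq_v(a)$. Hence it stochastically dominates $T^\circ$.

Clearly $d_H(\tau,\omega'\sigma^*)\ge T_\tau$. Let $\omega''\ne\omega'$. On $\mathcal D$, the labelings $\omega'\sigma^*$ and $\omega''\sigma^*$ differ at order $n$ vertices outside $U^\circ$, because $|U^\circ|=O(n/L)$. By the choice of $\omega'$ and the triangle inequality, $d_H(\tau,\omega''\sigma^*)$ is at least half that number. This exceeds $|U^\circ|\ge T_\tau$. ∎

*Proof of Theorem 3.* The running time is given by Proposition 15. Let $d\ge2$. Proposition 17 gives
$$\operatorname{err}(\sigma^+)\le T+|\mathcal R|,\qquad T^\circ\ge T-|\mathcal R|,\qquad\mathbb E|\mathcal R|=o(\Lambda_n).\tag{7}$$
Lemma 20 and (2) give, uniformly in $\tau$ and $j$,
$$\mathbb P(\operatorname{err}(\tau)>j)\ge\mathbb P(T^\circ>j)-O(n^{-A}),\qquad\mathbb E\operatorname{err}(\tau)\ge\mathbb ET^\circ-O(n^{-W}).\tag{8}$$
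Both error terms in (8) are $o(\min\{1,\Lambda_n\})$. These lower bounds apply in particular to an independent run of Algorithm A⁺ on $G$.

Part (b) follows from (7), (8) and Lemma 18.

Markov's inequality gives $|\mathcal R|=o_{\mathbb P}(\Lambda_n)$ and $\mathbb P(\mathcal R\ne\emptyset)=o(\Lambda_n)$. With (7), (8) and Lemma 19, the first estimate proves (d) and the second proves (c).

For (a), it suffices to consider subsequences along which $\Lambda_n$ converges in $[0,\infty]$. A positive or infinite limit is covered by (c) or (d). If the limit is $0$, both probabilities equal $\mathbb P(T>0)+o(\Lambda_n)\sim\Lambda_n\sim1-e^{-\Lambda_n}$.

For $d=1$ and $W>2$, the first two inequalities in (7) hold on an event of probability $1-o(1)$, and (8) is unchanged. The same argument gives (c), (d), and (a) with an additive error $o(1)$. ∎
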